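\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tn}[1]{\left\|#1\right\|_{\ell_2}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vg}{\bm{g}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mI}{\bm{I}}
\newcommand{\Bc}{\mathcal{B}}
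\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}

\title{Learning ReLUs via Gradient Descent: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the recovery of a Rectified Linear Unit (ReLU)
$\vx\mapsto\max(0,\ip{\vw^*}{\vx})$ from its values at Gaussian inputs, when $\vw^*$ is known to lie
in a closed, possibly nonconvex, set. Soltanolkotabi showed in 2017 that projected gradient descent
started at the origin converges linearly to $\vw^*$ once the sample size exceeds a constant times the
squared Gaussian width of the descent cone. We prove this theorem in about two pages, with the same
sample size, rate and probability, after correcting a factor of two in the printed gradient. The only
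outside tools are Gordon's inequality and Hoeffding's bound for binomial variables. The proof rests on
a symmetry: the set of samples on which the ReLU is active is independent of the outer products of the
inputs, so Gordon's inequality applies to this set as if it had been fixed in advance.
\end{abstract}

\section{Introduction}

Fitting a single neuron is among the most basic nonconvex problems of supervised learning. One observes
features $\vx_1,\ldots,\vx_n\in\R^d$ with labels $y_1,\ldots,y_n\in\R$ and looks for weights solving
\begin{align}
\label{opt}
\min_{\vw\in\R^d}\quad \Lc(\vw):=\frac1n\sum_{i=1}^n\big(\relu(\ip{\vx_i}{\vw})-y_i\big)^2
\quad\text{subject to}\quad \Rc(\vw)\le R,
\end{align}
where $\relu(z)=\max(0,z)$. The regularizer $\Rc$ expresses structure, such as sparsity, that can make
recovery possible when $n$ is much smaller than $d$.

Although the loss is nonconvex and the constraint may be too, Soltanolkotabi \cite{Sol17} proved that
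projected gradient descent solves \eqref{opt} for Gaussian features and planted labels. His proof
analyzes the first iteration on its own, expands the later gradients into many terms, and draws its
hardest estimates from a companion paper on phase retrieval \cite{Sol19}. How much of this is needed?
Does the nonlinearity call for any concentration inequality beyond those used for linear regression?

We show that it does not. At the origin, the gradient of $\Lc$ is exactly that of a linear least-squares
problem on the samples with positive labels. Near the planted weights, the two gradients differ only in a
small fraction of their summands. Gordon's inequality controls the linear problem thanks to a sign
symmetry, and it controls the exceptional summands through a union bound. Section \ref{prior} says which
parts of this argument come from earlier work.

\section{Measures for the number of samples}

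The sample size in the theorem depends on how many directions the constraint leaves open at the planted
vector $\vw^*$. We measure this as in \cite{ORS18,Sol17}. We write $\Bc^d$ and $\Sph$ for the Euclidean
unit ball and sphere. Cones need not be convex.

\begin{definition}[Descent cone]
A cone of descent of $\Rc$ at $\vw^*$ is any closed cone $\Cc\subset\R^d$ that contains every $\vh$ with
$\Rc(\vw^*+\vh)\le\Rc(\vw^*)$.
\end{definition}

\begin{definition}[Gaussian width]
For a nonempty bounded set $\Vc\subset\R^d$, put $\omega(\Vc)=\E\sup_{\vv\in\Vc}\ip{\vg}{\vv}$, where
$\vg\sim\mathcal{N}(\bm{0},\mI_d)$.
\end{definition}

\begin{definition}[Minimal number of samples]\label{n0}
Given a cone of descent $\Cc$ of $\Rc$ at $\vw^*$, put $n_0=\omega^2(\Cc\cap\Bc^d)$.
\end{definition}

\section{Theoretical guarantee for learning ReLUs}

We give the ReLU slope one at the origin, so that the generalized gradient of the loss is
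\begin{align}
\label{grad}
\nabla\Lc(\vw):=\frac2n\sum_{i=1}^n\big(\relu(\ip{\vx_i}{\vw})-y_i\big)\ind{\ip{\vx_i}{\vw}\ge0}\,\vx_i .
\end{align}
As in \cite{Sol17}, the constraint set $\Kc$ is taken to be closed. We let $\mathcal{P}_{\Kc}(\vz)$ denote
a point of $\Kc$ nearest to $\vz$, with ties broken in any way. The following is Theorem 3.1 of
\cite{Sol17}.

\begin{theorem}\label{main}
There are numerical constants $c,\gamma>0$ with the following property. Fix $\vw^*\in\R^d$ and
$\Rc:\R^d\to\R$, convex or not. Let $\Kc=\{\vw:\Rc(\vw)\le\Rc(\vw^*)\}$ and let $n_0$ be as in Definition
\ref{n0}. Draw $\vx_1,\ldots,\vx_n$ independently from $\mathcal{N}(\bm{0},\mI_d)$, set
$y_i=\relu(\ip{\vx_i}{\vw^*})$, and run projected gradient descent with unit step size:
\begin{align}
\label{iters}
\vw_0=\bm{0},\qquad \vw_{\tau+1}=\mathcal{P}_{\Kc}\big(\vw_\tau-\nabla\Lc(\vw_\tau)\big).
\end{align}
If $n>cn_0$, then with probability at least $1-9e^{-\gamma n}$,
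\begin{align}
\label{rate}
\tn{\vw_\tau-\vw^*}\le 2^{-\tau}\tn{\vw^*}\qquad\text{for all }\tau\ge0.
\end{align}
\end{theorem}

The normalization of the gradient needs a comment. Equation (3.1) of \cite{Sol17} has
$1+\sgn(\ip{\vx_i}{\vw})$ in place of the indicator in \eqref{grad}, which makes it twice the gradient of
$\Lc$. The proof in \cite[Section 5.2]{Sol17}, however, takes
$\vw_1=\mathcal{P}_{\Kc}(\frac2n\sum_i y_i\vx_i)$ and uses the actual gradient from then on. That is the
iteration \eqref{iters}. After the first step, our proof allows the indicator to take any value in $[0,1]$
when $\ip{\vx_i}{\vw}=0$. It therefore also covers the printed formula with $\sgn(0)=0$ and step sizes
$1,\frac12,\frac12,\ldots$

The correction cannot be avoided. Take $d=1$, $\Rc\equiv0$ and $w^*=1$, and put
$s=\frac2n\sum_{i:x_i>0}x_i^2$. The printed formula with unit steps gives $w_1=(1+\sgn(0))s$, which almost
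surely differs from $1$, and $w_{\tau+1}-1=(1-2s)(w_\tau-1)$ whenever $w_\tau>0$. The bound \eqref{rate}
would keep $w_\tau$ positive for all $\tau\ge1$ and would thus force $\abs{1-2s}\le\frac12$. Since $s\to1$
in probability, the chance of this tends to zero.

\section{Discussion and prior art}\label{prior}

Theorem \ref{main} is due to Soltanolkotabi \cite{Sol17}, and we keep his overall plan: the first step
lands near $\vw^*$, and every later step halves the error. The projection inequality \eqref{proj} goes
back to \cite{ORS18,Sol19}, and we include its short proof. What changes is the probabilistic analysis.
In \cite{Sol17} the first step has its own concentration argument. The error of a later step is split
into four terms, and one of these is split into four more by decomposing vectors along $\vw^*$ and its
orthogonal complement. The terms caused by sign changes are bounded by two lemmas whose proofs are
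deferred to several pages of \cite{Sol19}. We use neither these decompositions nor these lemmas. The
proof in \cite{Sol17} does use that $\sgn(\ip{\vx_i}{\vw^*})$ is independent of the part of $\vx_i$
orthogonal to $\vw^*$. We use the equally elementary fact that this sign is independent of the whole
matrix $\vx_i\vx_i^T$. A single estimate, Lemma \ref{event}(a), then handles both the first step and the
main term of all later steps.

Our treatment of sign changes adapts an idea from phase retrieval: show that few signs change, and bound
the measurement matrix on all small sets of rows at once. The closest instance we know is Waldspurger's
analysis of alternating projections for unstructured signals \cite{Wal18}. Bounds that hold uniformly over
sets of rows are also used by Voroninski and Xu \cite{VX16} and by Huang and Xu \cite{HX19}. Gordon's
inequality lets the idea work for an arbitrary cone.

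The later work on single ReLUs that we know of has other aims. Kalan, Soltanolkotabi and Avestimehr
\cite{KSA19} analyze stochastic gradient descent with $n\gtrsim d$ samples, and quote the main estimate of
\cite{Sol17} as a lemma. Yehudai and Shamir \cite{YS20} study gradient methods on the population loss for
more general inputs and activations. Chen and Maleki \cite{CM26} prove that a hard thresholding variant of
the algorithm is instance optimal for approximately sparse weights. They work with inequalities of the
type \eqref{contract}, known as restricted approximate invertibility conditions. Their results allow model
error, which we do not consider, but concern sparsity rather than a general regularizer.

\section{Proofs}

\subsection{Preliminaries}

We rely on two classical results. The first is Gordon's inequality \cite[Corollary 1.2]{Gor88}, in the
usual tail form given by Gaussian concentration. It is often centered at $\E\tn{\vg}$ with
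$\vg\sim\mathcal{N}(\bm{0},\mI_m)$. This number lies in $[\sqrt m-1,\sqrt m]$, which accounts for the $1$
below.

\begin{lemma}[Gordon]\label{gordon}
Let $\bm{G}\in\R^{m\times d}$ have i.i.d.~$\mathcal{N}(0,1)$ entries, let $\Vc\subset\Sph$ be nonempty, and
let $\eta\ge0$. With probability at least $1-2e^{-\eta^2/2}$,
\begin{align*}
\sup_{\vv\in\Vc}\abs{\tn{\bm{G}\vv}-\sqrt m}\le\omega(\Vc)+1+\eta .
\end{align*}
\end{lemma}

\begin{lemma}[Hoeffding \cite{Hoe63}]\label{hoeffding}
If $N$ is binomial with parameters $n$ and $p$, and $t\ge0$, then each of the events $N\ge(p+t)n$ and
$N\le(p-t)n$ has probability at most $e^{-2t^2n}$.
\end{lemma}

We fix the following constants, which we have not tried to optimize:
\begin{align*}
\beta=10^{-4},\qquad\delta=10^{-8},\qquad c=1/\gamma=10^{18}.
\end{align*}
We may assume $n>c$, since otherwise $1-9e^{-\gamma n}<0$. If $\vw^*=\bm{0}$, every iterate is $\bm{0}$ and
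the theorem holds. Otherwise, dividing $\vw^*$, $\Kc$, the labels and the iterates by $\tn{\vw^*}$
preserves both \eqref{iters} and the cone $\Cc$. So from now on $\tn{\vw^*}=1$ and $n>c\max(n_0,1)$.

We next choose the set to which Lemma \ref{gordon} will be applied. Let
\begin{align*}
\Tc=\big\{\pm\vu:\ \vu\in\Cc\cap\Sph\ \text{or}\ \vu=\vw^*\big\},\qquad
\Vc=\left\{\frac{2\vu+\vv}{\tn{2\vu+\vv}}:\ \vu,\vv\in\Tc\right\}\supset\Tc .
\end{align*}
The supremum of $\ip{\vg}{\cdot}$ over $\Tc$ is nonnegative. It is at most $\abs{\ip{\vg}{\vw^*}}$ plus the
suprema over $\Cc\cap\Bc^d$ and $-\Cc\cap\Bc^d$, so $\omega(\Tc)\le2\sqrt{n_0}+1$. Since
$\tn{2\vu+\vv}\ge1$, we also have $\omega(\Vc)\le3\omega(\Tc)$. Hence
$\omega(\Vc)+1\le6\sqrt{n_0}+4\le\delta\sqrt n$.

For $S\subset\{1,\ldots,n\}$, let $\mX_S$ be the matrix with rows $\vx_i^T$, $i\in S$. For each fixed $S$
and $t\ge0$, Lemma \ref{gordon} gives
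\begin{align}
\label{rows}
\Prob\left\{\sup_{\vv\in\Vc}\abs{\tn{\mX_S\vv}-\sqrt{|S|}}>(\delta+t)\sqrt n\right\}\le2e^{-t^2n/2}.
\end{align}
Finally, define the active set and its error matrix by
\begin{align*}
A=\{i:\ip{\vx_i}{\vw^*}>0\},\qquad \mM=\mI-\frac2n\mX_A^T\mX_A .
\end{align*}
The next lemma contains everything we need to know about the data.

\begin{lemma}\label{event}
With probability at least $1-7e^{-\gamma n}$, the following all hold.
\begin{itemize}
\item[(a)] $\abs{\vu^T\mM\vv}\le15\delta$ for all $\vu,\vv\in\Tc$.
\item[(b)] $\tn{\mX_S\vu}\le\sqrt n/4$ for all $\vu\in\Tc$ and all $S$ with $|S|\le3\beta n$.
\item[(c)] At most $\beta n$ indices $i$ satisfy $\abs{\ip{\vx_i}{\vw^*}}\le\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Replacing $\vx_i$ by $-\vx_i$ preserves the law of the sample and leaves $\vx_i\vx_i^T$ unchanged, but
almost surely switches whether $i\in A$. Thus $A$ is a uniformly random subset of $\{1,\ldots,n\}$,
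independent of $(\vx_i\vx_i^T)_{i\le n}$. The event in \eqref{rows} depends only on these outer products,
because $\tn{\mX_S\vv}^2=\sum_{i\in S}\vv^T\vx_i\vx_i^T\vv$. Conditioning on $A$ therefore shows that
\eqref{rows} also holds with $S=A$.

Take $t=\delta$ there and in Lemma \ref{hoeffding}, applied to $|A|$. Outside an event of probability
$2e^{-\delta^2n/2}+2e^{-2\delta^2n}$, every $\vv\in\Vc$ satisfies
\begin{align*}
\abs{\sqrt{2/n}\,\tn{\mX_A\vv}-1}\le2\sqrt2\,\delta+\abs{\sqrt{2|A|/n}-1}
\le2\sqrt2\,\delta+2\delta\le5\delta,
\end{align*}
and hence $\abs{\vv^T\mM\vv}\le5\delta(2+5\delta)\le12\delta$. For $\vu,\vv\in\Tc$, the vectors
$2\vu\pm\vv$ are multiples of elements of $\Vc$, and their squared norms add up to $10$. Consequently
\begin{align*}
8\abs{\vu^T\mM\vv}=\abs{(2\vu+\vv)^T\mM(2\vu+\vv)-(2\vu-\vv)^T\mM(2\vu-\vv)}\le120\delta .
\end{align*}

(b) There are at most $(e/(3\beta))^{3\beta n}\le e^{n/100}$ sets $S$ with $|S|\le3\beta n$. Apply
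\eqref{rows} with $t=1/5$ to each of them. Since $\sqrt{3\beta}+\delta+1/5\le1/4$, statement (b) fails with
probability at most $2e^{n/100-n/50}=2e^{-n/100}$.

(c) Each index satisfies the inequality independently, with probability at most
$2\beta/\sqrt{2\pi}\le4\beta/5$. By Lemma \ref{hoeffding}, statement (c) fails with probability at most
$e^{-2\beta^2n/25}$.

These failure probabilities add up to at most $7e^{-\gamma n}$.
\end{proof}

\subsection{Convergence analysis (Proof of Theorem \ref{main})}

We work on the event of Lemma \ref{event}, and the rest of the argument is deterministic. Write
$\vh_\tau=\vw_\tau-\vw^*$ and $\vz_\tau=\vh_\tau-\nabla\Lc(\vw_\tau)$. The point $\vw_{\tau+1}$ is a nearest
point of $\Kc$ to $\vw^*+\vz_\tau$, and $\vw^*\in\Kc$, so $\tn{\vh_{\tau+1}-\vz_\tau}\le\tn{\vz_\tau}$.
Squaring gives $\tn{\vh_{\tau+1}}^2\le2\ip{\vh_{\tau+1}}{\vz_\tau}$. As $\vh_{\tau+1}\in\Cc$, it follows
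that
\begin{align}
\label{proj}
\tn{\vh_{\tau+1}}\le2\sup_{\vu\in\Tc}\ip{\vu}{\vh_\tau-\nabla\Lc(\vw_\tau)} .
\end{align}

\subsubsection{Bounding the error of the first iteration}

We have $\nabla\Lc(\bm{0})=-\frac2n\sum_iy_i\vx_i=-\frac2n\mX_A^T\mX_A\vw^*$, so that
$\vh_0-\nabla\Lc(\vw_0)=-\mM\vw^*$. By \eqref{proj} and Lemma \ref{event}(a),
\begin{align}
\label{first}
\tn{\vh_1}\le30\delta\le\beta^{3/2}.
\end{align}

\subsubsection{Bounding the error of later iterations}

Let $\vw=\vw^*+\vh$ be any point of $\Kc$ with $\tn{\vh}\le\beta^{3/2}$. Then $\vh$ equals $\tn{\vh}$ times
an element of $\Tc$. Put
\begin{align*}
a_i=\ip{\vx_i}{\vw^*},\qquad b_i=\ip{\vx_i}{\vh},\qquad F=\{i:\abs{a_i}\le\abs{b_i}\}.
\end{align*}
We claim that $|F|\le3\beta n$. If not, Lemma \ref{event}(c) shows that $F$ contains a set $S$ of
$\lceil\beta n\rceil\le2\beta n$ indices with $\abs{a_i}>\beta$. Lemma \ref{event}(b) then gives the
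contradiction
\begin{align*}
\beta^3n\le\sum_{i\in S}a_i^2\le\sum_{i\in S}b_i^2=\tn{\mX_S\vh}^2\le\frac{\beta^3n}{16}.
\end{align*}

Because the ReLU is nondecreasing and $1$-Lipschitz, the coefficients in \eqref{grad} can be written as
\begin{align*}
\big(\relu(a_i+b_i)-\relu(a_i)\big)\ind{a_i+b_i\ge0}=\theta_ib_i\qquad\text{with }\theta_i\in[0,1].
\end{align*}
For $i\notin F$, the numbers $a_i$ and $a_i+b_i$ are nonzero and have the same sign, so we may take
$\theta_i=\ind{i\in A}$. For every $\vu\in\Tc$, the Cauchy--Schwarz inequality and parts (a) and (b) of
Lemma \ref{event} now give
\begin{align}
\ip{\vu}{\vh-\nabla\Lc(\vw)}
&=\vu^T\mM\vh+\frac2n\sum_{i\in F}\big(\ind{i\in A}-\theta_i\big)\ip{\vx_i}{\vh}\ip{\vx_i}{\vu}\nonumber\\
&\le15\delta\tn{\vh}+\frac2n\tn{\mX_F\vh}\tn{\mX_F\vu}\nonumber\\
&\le\Big(15\delta+\frac18\Big)\tn{\vh}\le\frac14\tn{\vh}.
\label{contract}
\end{align}

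\subsubsection{Combining the bounds}

By \eqref{proj} and \eqref{contract}, if $\vw_\tau\in\Kc$ and $\tn{\vh_\tau}\le\beta^{3/2}$, then
$\tn{\vh_{\tau+1}}\le\frac12\tn{\vh_\tau}$. Every iterate after $\vw_0$ lies in $\Kc$, and \eqref{first}
starts the induction at $\tau=1$. Therefore
\begin{align*}
\tn{\vh_\tau}\le2^{-(\tau-1)}\beta^{3/2}\le2^{-\tau}\qquad\text{for all }\tau\ge1,
\end{align*}
while $\tn{\vh_0}=1$. This is \eqref{rate}, and it holds with probability at least
$1-7e^{-\gamma n}\ge1-9e^{-\gamma n}$. \qed

\end{document}
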